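\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Cost of Feasible Queries for Strongly Convex-Concave Saddle Point Problems with Globally H\"older Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Feasible Queries for Saddle Point Problems}
\institute{}
\maketitle

\begin{abstract}
We study strongly convex-concave saddle point problems on compact convex sets in Euclidean spaces of unrestricted dimension. The coupling function is convex-concave and has $\nu$-H\"older partial gradients on the whole space, with $0<\nu<1$. Let $\kappa_x\ge\kappa_y\ge1$ be the condition numbers of the two variables at the target accuracy, and let $r=\kappa_x/\kappa_y$. The estimate of Ablaev et al.\ for this problem is at least of order $\kappa_yr$. Firstly, we determine the complexity of methods that query only feasible points. Unless the cross H\"older constant is assumed small, it is of order $\kappa_yr^\beta$ with $\beta=\frac{\nu}{1+\nu}+\frac{1-\nu^2}{1+3\nu}$, up to an additive logarithm. The lower bound covers randomized methods and uses polytopes of at least exponential dimension. Secondly, we show that queries outside the feasible set reduce the exponent to $\frac{1+\nu}{1+3\nu}<\beta$. Infeasible queries therefore give a polynomial speedup on one and the same class of problems.
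\end{abstract}

\section*{Introduction}

Mirror Prox \cite{Nem} and its universal versions \cite{GMP} evaluate gradients only at feasible points. The objective is often defined on the whole space, so this restriction is a choice of the method. For convex minimization with a H\"older gradient on a Euclidean ball, the choice does not affect the optimal exponent \cite{GN,Nes}. We show that for saddle point problems on general convex sets it does.

Consider the problem
\begin{equation}\label{prob}
\min_{x\in Q_x}\max_{y\in Q_y}\ \{F(x,y)=f(x,y)+h(x)-g(y)\}.
\end{equation}
The sets $Q_x,Q_y$ are compact and convex. The functions $h,g$ are known, continuous, and strongly convex with moduli $\mu_x,\mu_y$. The unknown function $f$ is convex-concave and satisfies
\begin{equation}\label{hold}
\begin{aligned}
\|\nabla_xf(x,y)-\nabla_xf(x',y')\|&\le L_{xx}\|x-x'\|^\nu+L_{xy}\|y-y'\|^\nu,\\
\|\nabla_yf(x,y)-\nabla_yf(x',y')\|&\le L_{xy}\|x-x'\|^\nu+L_{yy}\|y-y'\|^\nu.
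\end{aligned}
\end{equation}
Throughout, norms are Euclidean, $0<\nu<1$, and \emph{both assumptions on $f$ hold on the whole space}. Let $(x^*,y^*)$ be the saddle point and put
\[
V(x,y)=\frac{\mu_x}2\|x-x^*\|^2+\frac{\mu_y}2\|y-y^*\|^2 .
\]
Given a feasible point with $V(x^0,y^0)\le R_0^2$, we seek an $\varepsilon$-solution, that is, a feasible point with $V\le\varepsilon$. Define
\[
\kappa_x=\frac{L_{xx}^{\frac2{1+\nu}}}{\mu_x\,\varepsilon^{\frac{1-\nu}{1+\nu}}},\qquad
\kappa_y=\frac{L_{yy}^{\frac2{1+\nu}}}{\mu_y\,\varepsilon^{\frac{1-\nu}{1+\nu}}},\qquad
\kappa_{xy}=\frac{L_{xy}^{\frac2{1+\nu}}}{\sqrt{\mu_x\mu_y}\,\varepsilon^{\frac{1-\nu}{1+\nu}}}.
\]

Ablaev, Titov, Stonyakin, Alkousa and Gasnikov \cite[Lemma 1, Theorem 3]{src} extended the approach of \cite{JST} to condition \eqref{hold}, which they impose on $Q_x\times Q_y$. For quadratic $h,g$ their estimate is
\begin{equation}\label{old}
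O\big((1+\kappa_x+\kappa_{xy}+\kappa_y)\log(R_0^2/\varepsilon)\big),
\end{equation}
and all their queries are feasible. We ask how far \eqref{old} can be improved by such methods, and whether other methods can go further.

For $\nu=1$, the dependence on the condition numbers was studied in \cite{KG,LJJ,OX,ZHZ}. Podlipnova et al.\ \cite{Pod} recently determined it for unconstrained problems. For $\nu<1$, Nguyen and Gasnikov \cite{NG} obtained accelerated rates with a bilinear coupling, and \cite{Pod} allows H\"older composite terms with a smooth coupling. These results do not cover a general H\"older coupling. It is known that extra queries such as $(x,2y)$ separate a bilinear coupling from the other terms (see \cite[Sect.~1.2]{Pod}). We know of no earlier proof that infeasible queries are necessary for the optimal rate in \eqref{prob}.

The paper has four sections after this introduction. Sect.~\ref{s1} fixes the oracle model and collects common tools. Sect.~\ref{s2} gives a method with feasible queries, and Sect.~\ref{s3} proves the matching lower bound. Sect.~\ref{s4} gives a method that beats this bound by leaving the feasible set.

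To state the contributions, assume $\kappa_x\ge\kappa_y\ge1$ and $R_0^2\ge16\varepsilon$, as we do in all theorems below. Put
\[
r=\frac{\kappa_x}{\kappa_y},\qquad \beta=\frac{\nu}{1+\nu}+\frac{1-\nu^2}{1+3\nu},\qquad \gamma=\frac{1+\nu}{1+3\nu}.
\]
\begin{itemize}
\item $O(\kappa_yr^\beta+\log(R_0^2/\varepsilon))$ feasible queries suffice, whatever the value of $L_{xy}$ (Theorem~\ref{thF}). Here $\beta<1$, while \eqref{old} is at least of order $\kappa_yr$.
\item $\Omega(\kappa_yr^\beta)$ feasible queries are necessary in high dimension, even for randomized methods, if $\kappa_x$ exceeds a constant and $L_{xy}$ is at least the threshold \eqref{Lstar} (Theorem~\ref{thL}). This includes the case $L_{xx}=L_{xy}=L_{yy}$.
\item $O(\kappa_yr^\gamma+\log(R_0^2/\varepsilon))$ unrestricted queries suffice (Theorem~\ref{thU}). Since
\[
\beta-\gamma=\frac{\nu^2(1-\nu)}{(1+\nu)(1+3\nu)}>0,
\]
the two models are polynomially separated for every $\nu\in(0,1)$.
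\end{itemize}

We fix some conventions. The letters $C,c$ and the symbols $O,\Omega$ involve positive constants that depend only on $\nu$. If $\nabla\varphi$ is $\nu$-H\"older with constant $K$, then
\begin{equation}\label{desc}
|\varphi(u')-\varphi(u)-\ip{\nabla\varphi(u)}{u'-u}|\le K\|u'-u\|^{1+\nu}.
\end{equation}
For $a>0$ and $K,s\ge0$ we have
\begin{equation}\label{young}
Ks^{1+\nu}\le as^2+\big(K^2/a^{1+\nu}\big)^{\frac1{1-\nu}},\qquad
Ks^{2\nu}\le as^2+\big(K/a^{\nu}\big)^{\frac1{1-\nu}}.
\end{equation}
A map that is bounded by $M$ and is $L$-Lipschitz is $\nu$-H\"older with constant $(2M)^{1-\nu}L^\nu$.

\section{Saddle Point Problems with Globally H\"older Partial Gradients}\label{s1}

A query at $(x,y)$ returns $f(x,y)$ and $\nabla f(x,y)$. It is \emph{feasible} if $(x,y)\in Q_x\times Q_y$. A method knows $Q_x,Q_y,h,g$ and all the constants. Only queries are counted, so proximal steps for $h$ and $g$ are free.

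The first lemma is a quantitative form of the classical fact, going back to S.~N.~Bernstein, that separate H\"older smoothness implies joint smoothness (cf.\ \cite{Jou}).

\begin{lemma}\label{bern}
If \eqref{hold} holds with $L_{xx},L_{yy}>0$ and some finite $L_{xy}$, then
\[
\|\nabla_yf(x,y)-\nabla_yf(x',y)\|\le C\,L_{xx}^{\frac\nu{1+\nu}}L_{yy}^{\frac1{1+\nu}}\|x-x'\|^\nu .
\]
The same holds with the roles of $x$ and $y$ exchanged.
\end{lemma}

\begin{proof}
For unit vectors $u,v$ put
\[
D(s,t)=f(x+su,y+tv)-f(x+su,y)-f(x,y+tv)+f(x,y).
\]
Given $s>0$, choose $t$ with $L_{xx}s^{1+\nu}=L_{yy}t^{1+\nu}=:E$. Bounding second differences in each variable gives
\[
|D(2s,2t)-4D(s,t)|\le|D(2s,2t)-2D(s,2t)|+2|D(s,2t)-2D(s,t)|\le6E.
\]
Since $L_{xy}$ is finite and $\nu<1$, we have $4^{-k}D(2^ks,2^kt)\to0$. Hence
\[
|D(s,t)|\le\sum_{k\ge0}4^{-k-1}\cdot6\cdot2^{k(1+\nu)}E\le CE.
\]
By \eqref{desc}, $t\ip{\nabla_yf(x+su,y)-\nabla_yf(x,y)}{v}$ differs from $D(s,t)$ by at most $2E$. Divide by $t$. \qed
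\end{proof}

Thus, up to a constant factor, $L_{xy}$ stops being a restriction once it reaches
\begin{equation}\label{Lstar}
L_*=\max\Big\{L_{xx}^{\frac\nu{1+\nu}}L_{yy}^{\frac1{1+\nu}},\ L_{xx}^{\frac1{1+\nu}}L_{yy}^{\frac\nu{1+\nu}}\Big\}.
\end{equation}

Call a problem \emph{normalized} if $L_{xx}=(Br)^{\frac{1+\nu}2}$ and $L_{yy}=B^{\frac{1+\nu}2}$ for some $B,r\ge1$. By the usual restart argument it is enough to treat such problems.

\begin{lemma}\label{restart}
Let $\theta\in\{\beta,\gamma\}$. Suppose that on normalized problems a procedure makes $O(Br^\theta)$ queries and returns a feasible $(\bar x,\bar y)$ with
\begin{equation}\label{goal}
F(\bar x,y)-F(x,\bar y)\le C_0\big(1+\|x-x^0\|^2+\|y-y^0\|^2\big)\quad\forall x\in Q_x,\ y\in Q_y,
\end{equation}
where $C_0$ depends only on $\nu$. Then its restarts find an $\varepsilon$-solution of \eqref{prob} with $O(\kappa_x^\theta\kappa_y^{1-\theta}+\log(R_0^2/\varepsilon))$ queries.
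\end{lemma}

\begin{proof}
Let $e=2^i\varepsilon$, and suppose the current point has $V\le2e$. Multiply $F$ by $2C_0/e$ and pass to the variables $x\sqrt{\mu_x/(4e)}$, $y\sqrt{\mu_y/(4e)}$. The squared distance to the saddle point is now at most $1$. In the original units, strong convexity and \eqref{goal} give $V(\bar x,\bar y)\le F(\bar x,y^*)-F(x^*,\bar y)\le e$.

The rescaled problem is normalized with $Br=\max\{1,q_i\kappa_x\}$ and $B=\max\{1,q_i\kappa_y\}$, where $q_i=C2^{-i(1-\nu)/(1+\nu)}$. As $\kappa_y\ge1$, the stage costs $O(1+q_i^\theta\kappa_x^\theta\kappa_y^{1-\theta})$ queries. Sum over $i=\lceil\log_2(R_0^2/\varepsilon)\rceil-1,\dots,0$. \qed
\end{proof}

Both of our methods update $x$ by Algorithm~\ref{algX}. It combines the accelerated step of \cite{Tseng} with gradient sliding \cite{Lan}; see \cite{KB,NG} for other multilevel forms of sliding.

Time runs over $[0,1)$, and there are finitely many \emph{tracks}. Track $j$ has a weight $\rho_j>0$ and a partition of $[0,1)$ into intervals, called \emph{blocks}. At the start of a block $I$ we receive a convex function $\varphi_I$, which may depend on the past. Its gradient is $\nu$-H\"older with constant $K_I$. A block $I=[s,s+|I|)$ is cut into $m_I$ \emph{cells} by the points $s+|I|(i/m_I)^2$. Blocks and cells inherit the weight of their track. The algorithm builds a piecewise constant trajectory $x(t)\in Q_x$, and $x_J$ denotes its mean over an interval $J$.

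\begin{algorithm}[ht]
\caption{Accelerated steps in $x$ on several tracks.}\label{algX}
\begin{algorithmic}[1]
\STATE At the start $t$ of a cell $\omega$ in a block $I=[s,s+|I|)$, let $x_\omega^-$ be the mean of $x(\cdot)$ over the previous cell of the same track ($x^0$ if there is none). Compute
\[
G_\omega=\nabla\varphi_I\Big(\frac{\int_s^tx(t')\,dt'+|\omega|x_\omega^-}{t-s+|\omega|}\Big).
\]
\STATE At every time $t$, summing over the current cells of all tracks, set
\[
x(t)=\argmin_{x\in Q_x}\Big\{h(x)+\sum_{\omega\ni t}\Big(\ip{G_\omega}{x}+\frac{\rho_\omega}{2|\omega|}\|x-x_\omega^-\|^2\Big)\Big\}.
\]
\ENSURE $\bar x=x_{[0,1)}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemX}
Algorithm~\ref{algX} evaluates $\nabla\varphi_I$ at $m_I$ points of $Q_x$. For all $x\in Q_x$,
\begin{multline*}
\sum_I|I|\big(\varphi_I(x_I)-\varphi_I(x)\big)+h(\bar x)-h(x)+\sum_\omega\frac{\rho_\omega}4\|x_\omega-x_\omega^-\|^2\\
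\le\frac12\sum_j\rho_j\|x-x^0\|^2+C\sum_I\eta_I,\qquad
\eta_I=\Big(\frac{K_I^2|I|^2}{\rho_I^{1+\nu}m_I^{1+3\nu}}\Big)^{\frac1{1-\nu}}.
\end{multline*}
\end{lemma}

\begin{proof}
The optimality condition in step 2 is
\[
h(x(t))-h(x)+\sum_{\omega\ni t}\Big\langle G_\omega+\frac{\rho_\omega}{|\omega|}(x(t)-x_\omega^-),\,x(t)-x\Big\rangle\le0 .
\]
Integrate it over $t$. Apply Jensen's inequality to $h$ and, on each cell, to the convex function $u\mapsto\ip{u-x_\omega^-}{u-x}$. Since
\[
2\ip{x_\omega-x_\omega^-}{x_\omega-x}=\|x_\omega-x_\omega^-\|^2+\|x_\omega-x\|^2-\|x_\omega^--x\|^2,
\]
telescoping along each track gives
\begin{equation}\label{lin}
h(\bar x)-h(x)+\sum_\omega\Big(|\omega|\ip{G_\omega}{x_\omega-x}+\frac{\rho_\omega}2\|x_\omega-x_\omega^-\|^2\Big)\le\frac12\sum_j\rho_j\|x-x^0\|^2 .
\end{equation}

Let $\omega$ be the $i$-th cell of $I$. Let $S_i$ be the total length of the first $i$ cells and $X_i$ the mean of $x(\cdot)$ over them. The point $X_i$ differs from the evaluation point of $G_\omega$ by $|\omega|(x_\omega-x_\omega^-)/S_i$. By \eqref{desc} and convexity,
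\[
S_i\varphi_I(X_i)\le S_{i-1}\varphi_I(X_{i-1})+|\omega|\big(\varphi_I(x)+\ip{G_\omega}{x_\omega-x}\big)+\frac{K_I|\omega|^{1+\nu}}{S_i^\nu}\|x_\omega-x_\omega^-\|^{1+\nu}.
\]
Here $|\omega|^{1+\nu}S_i^{-\nu}\le4|I|m_I^{-1-\nu}$. By \eqref{young}, the last term is at most $\frac{\rho_\omega}4\|x_\omega-x_\omega^-\|^2+C\eta_I/m_I$. Sum over all cells and add \eqref{lin}. \qed
\end{proof}

\section{An Optimal Method with Feasible Queries}\label{s2}

We describe the method for a normalized problem. Put
\begin{equation}\label{W}
W=\big\lceil r^{\frac{1-\nu^2}{1+3\nu}}\big\rceil,
\end{equation}
and let $\tau=\lceil r^{\nu/2}\rceil$ and $d=\lceil\log_2\tau\rceil$. Let $n$ be the least multiple of $\tau$ with $n\ge Br^{\nu/(1+\nu)}$. Then $n\le3Br^{\nu/(1+\nu)}$.

The method makes $n$ steps, grouped into epochs of $\tau$ steps. We write $l\in\{1,\dots,\tau\}$ for the position of step $k$ in its epoch. Step $k$ produces $u_k\in Q_x$, and $s_k$ is the mean of these points over the current epoch up to step $k$. For $j=0,\dots,d$ define
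\[
f_{k,j}(u,y)=f(s_{k-1},y)+\frac{f(s_{k-1}+\alpha_j(u-s_{k-1}),y)-f(s_{k-1},y)}{\alpha_j},\quad\alpha_j=\min\Big\{1,\frac{2^j}l\Big\}.
\]
These are contracted models of $f$, as in \cite{DN}. Convexity in $x$ gives
\begin{equation}\label{order}
f_{k,0}\le f_{k,1}\le\dots\le f_{k,d}=f\quad\text{on the whole space.}
\end{equation}

The model $f_{k,0}$ is the cheapest to minimize in $u$, but its gradient in $y$ is the most sensitive to $u$. We therefore minimize a mixture of all the models. The gaps in \eqref{order} then pay for this sensitivity. The mixing weights are $\pi_j=2^{-j-1}$ for $j<d$ and $\pi_d=2^{-d}$.

Every track of Algorithm~\ref{algX} has the blocks $I_k=[\frac{k-1}n,\frac kn)$. Track $j\in\{0,\dots,d\}$ has weight $\rho_j=2^{-j(1-\nu)/6}$ and $\lceil\rho_jW\sqrt{\tau/l}\,\rceil$ cells in $I_k$. One more track has weight $1$, zero functions, and one cell per block.

In $y$ we take optimistic steps \cite{RS} with the map
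\[
\mathcal P(z,v)=\argmax_{y\in Q_y}\Big\{\frac1n\big(\ip vy-g(y)\big)-\frac12\|y-z\|^2\Big\}.
\]
Weighted gradient differences similar to $v_k$ below also appear in \cite[Algorithm 1]{Pod}.

\begin{algorithm}[ht]
\caption{Method with feasible queries for a normalized problem.}\label{algF}
\begin{algorithmic}[1]
\STATE Set $u_0=s_0=x^0$ and $y_0=z_0=y^0$.
\FOR{$k=1,\dots,n$}
\STATE $\hat v_k=\nabla_yf(u_{k-1},y_{k-1})$, \ $y_k=\mathcal P(z_{k-1},\hat v_k)$.
\STATE Run Algorithm~\ref{algX} through $I_k$ with the function $\pi_jf_{k,j}(\cdot,y_k)$ on track $j$.
\STATE $u_k=x_{I_k}$, \ $s_k=s_{k-1}+(u_k-s_{k-1})/l$.
\STATE $v_k=l\,\nabla_yf(s_k,y_k)-(l-1)\nabla_yf(s_{k-1},y_{k-1})$, \ $z_k=\mathcal P(z_{k-1},v_k)$.
\ENDFOR
\ENSURE $\bar x=\frac1n\sum_ku_k$, \ $\bar y=\frac1n\sum_ky_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thF}
Let $f$ be convex-concave and satisfy \eqref{hold} on the whole space, and let $\kappa_x\ge\kappa_y\ge1$. Restarts of Algorithm~\ref{algF} find an $\varepsilon$-solution of \eqref{prob} with
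\[
O\big(\kappa_y(\kappa_x/\kappa_y)^\beta+\log(R_0^2/\varepsilon)\big)
\]
queries, all of them feasible.
\end{theorem}

\begin{proof}
All query points are convex combinations of feasible points. We have $\sum_j\rho_j\le C$, $\sum_{l\le\tau}\sqrt{\tau/l}\le2\tau$ and $d\le CW$. So the number of queries in Algorithm~\ref{algF} is $O(nW)=O(Br^\beta)$. By Lemma~\ref{restart}, it remains to prove \eqref{goal}. Write $H_k=\sum_j\pi_jf_{k,j}(\cdot,y_k)$ and $\Delta_k=\|u_k-u_{k-1}\|$.

\emph{Step 1: the variable $x$.} For the block $I=I_k$ of track $j$ we have $K_I\le2^{-j(1-\nu)}l^{-\nu}L_{xx}$. Using $\rho_j^{-2-4\nu}\le2^{j(1-\nu)}$ and $(l/\tau)^{(1+3\nu)/2}\le(l/\tau)^{2\nu}$, we get
\[
\eta_I^{1-\nu}\le\frac{2^{-j(1-\nu)}(Br)^{1+\nu}}{n^2\tau^{2\nu}W^{1+3\nu}}\le\frac{2^{-j(1-\nu)}B^{1+\nu}r^\nu}{n^2}\le\Big(\frac{2^{-j}}n\Big)^{1-\nu}.
\]
Hence $\sum_I\eta_I\le2$. By \eqref{order}, $H_k(x)\le f(x,y_k)$. Lemma~\ref{lemX} and concavity in $y$ now give
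\begin{equation}\label{Fx}
\frac1n\sum_kH_k(u_k)+h(\bar x)+\frac14\sum_k\Delta_k^2\le f(x,\bar y)+h(x)+C\|x-x^0\|^2+C .
\end{equation}

\emph{Step 2: the variable $y$.} Let $\ell_k\ge f(s_k,\cdot)$ be the tangent of $f(s_k,\cdot)$ at $y_k$. The affine function $l\ell_k-(l-1)\ell_{k-1}$ has slope $v_k$. Its value at $y_k$ is at most
\[
lf(s_k,y_k)-(l-1)f(s_{k-1},y_k)=f_{k,0}(u_k,y_k).
\]
These functions telescope over each epoch, and $\bar x$ is the mean of the last points $s_k$ of the epochs. Therefore
\begin{equation}\label{tele}
f(\bar x,y)\le\frac1n\sum_k\big(f_{k,0}(u_k,y_k)+\ip{v_k}{y-y_k}\big).
\end{equation}
Put $a_k=\|z_k-y_k\|$ and $b_k=\|y_k-z_{k-1}\|$, so that $a_0=0$. Add the optimality condition for $z_k$, tested at $y$, to the one for $y_k$, tested at $z_k$:
\begin{multline}\label{opt}
\frac1n\big(\ip{v_k}{y-y_k}-g(y)+g(y_k)\big)\\
\le\frac12\big(\|y-z_{k-1}\|^2-\|y-z_k\|^2-a_k^2-b_k^2\big)+\frac{a_k}n\|v_k-\hat v_k\|.
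\end{multline}

\emph{Step 3: the prediction error.} Fix $k$, and let $J_j(y)=f_{k,j}(u_k,y)-f_{k,j-1}(u_k,y)$ for $1\le j\le d$. Then
\begin{align*}
v_k-\hat v_k={}&-\sum_j\nabla J_j(y_k)+(l-1)\big[\nabla_yf(s_{k-1},y_k)-\nabla_yf(s_{k-1},y_{k-1})\big]\\
&+\nabla_yf(u_k,y_k)-\nabla_yf(u_{k-1},y_{k-1}).
\end{align*}
Both $\tau L_{yy}$ and the constant in Lemma~\ref{bern} are at most $Cr^{\nu/2}B^{(1+\nu)/2}\le Cn^{(1+\nu)/2}$. Hence
\begin{equation}\label{pred}
\|v_k-\hat v_k\|\le\sum_j\|\nabla J_j(y_k)\|+Cn^{\frac{1+\nu}2}\big((a_{k-1}+b_k)^\nu+\Delta_k^\nu\big).
\end{equation}

If $\alpha_{j-1}=1$, then $J_j=0$. Otherwise $\nabla J_j$ is $\nu$-H\"older with constant $4L_{yy}/\alpha_{j-1}\le8\tau L_{yy}2^{-j}$. By \eqref{order}, $J_j\ge0$ everywhere, including outside $Q_y$. Apply \eqref{desc} to a step of length $2^ja_k$ from $y_k$ in the direction $-\nabla J_j(y_k)$, and divide by $2^j$:
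\begin{equation}\label{self}
a_k\|\nabla J_j(y_k)\|\le2^{-j}J_j(y_k)+8\tau L_{yy}2^{-j(1-\nu)}a_k^{1+\nu}.
\end{equation}
By the choice of $\pi_j$, we have $\sum_j2^{-j}J_j(y_k)=H_k(u_k)-f_{k,0}(u_k,y_k)$. The other terms that \eqref{pred} and \eqref{self} contribute to $\frac{a_k}n\|v_k-\hat v_k\|$ total at most
\[
Cn^{\frac{\nu-1}2}\big(a_k^{1+\nu}+a_{k-1}^{1+\nu}+b_k^{1+\nu}+\Delta_k^{1+\nu}\big).
\]
So \eqref{young} gives
\[
\frac{a_k}n\|v_k-\hat v_k\|\le\frac{H_k(u_k)-f_{k,0}(u_k,y_k)+C}n+\frac{a_k^2+a_{k-1}^2+b_k^2+\Delta_k^2}4 .
\]
Insert this in \eqref{opt}, sum over $k$, and use \eqref{tele}:
\[
f(\bar x,y)-g(y)+g(\bar y)\le\frac1n\sum_kH_k(u_k)+\frac14\sum_k\Delta_k^2+\frac12\|y-y^0\|^2+C .
\]
Together with \eqref{Fx}, this is \eqref{goal}. \qed
\end{proof}

\begin{remark}
The method never leaves $Q_x\times Q_y$. Its analysis uses the behaviour of $f$ outside this set twice, in Lemma~\ref{bern} and in \eqref{self}.
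\end{remark}

\section{A Lower Bound for All Methods with Feasible Queries}\label{s3}

We use the technique of robust chains \cite{CDHS,WS}, in which each query reveals one new coordinate. Our function contains a bilinear term that links coordinates $W$ positions apart. A second term cancels its gradient on the unknown coordinates. Hidden long-range links were used for $\nu=1$ in \cite{Pod}, and flat gates for bilinear terms in \cite{Li}. Here the cancellation is required only at feasible points. This lets the second term have a much smaller H\"older constant in $y$.

We need two auxiliary maps. Let $\chi(u)=\zeta(\|u\|)u$, where $\zeta$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $\Psi(u)=\psi(\|u\|)$, where $\psi$ is smooth and convex, vanishes on $[0,1]$, has $\psi''$ equal to a large absolute constant on $[\frac32,4]$, and is affine on $[5,\infty)$.

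Then $\|\chi\|\le3$, and the first two derivatives of $\chi$ and $\Psi$ are bounded independently of the dimension. The Hessian of $\Psi$ has eigenvalues $\psi''$ and $\psi'/\|u\|$. Both are large where $2\le\|u\|\le3$, and $\chi$ is locally linear elsewhere. Therefore
\begin{equation}\label{cut}
u\mapsto\ip v{\chi(u)}+\Psi(u)\quad\text{is convex whenever }\|v\|\le1 .
\end{equation}
By the \emph{diagonal constants} of a function we mean its constants $L_{xx}$ and $L_{yy}$ in \eqref{hold}.

\begin{lemma}\label{bil}
Let $M$ be a matrix with $\|M\|\le\lambda$, and let $a,b>0$. There is a convex-concave function with bounded Lipschitz gradient that equals $\ip y{Mx}$ whenever $\|Mx\|\le b$ and $\|M^\top y\|\le a$. Its diagonal constants are at most $Ca(\lambda/b)^\nu$ and $Cb(\lambda/a)^\nu$.
\end{lemma}

\begin{proof}
Put $\lambda_i=2^{-i}\lambda$ for $i\ge0$. Let $x^{(i)},y^{(i)}$ be the projections of $x,y$ onto the singular subspaces of $M$ with singular values in $(\lambda_i/2,\lambda_i]$. Then $\ip y{Mx}$ is the finite sum of the terms $\ip{y^{(i)}}{Mx^{(i)}}$.

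The vectors $u=\lambda_ix^{(i)}/(2b)$ and $v=\lambda_iy^{(i)}/(2a)$ have norm at most $1$ on the given set. So on this set the $i$-th term equals
\[
\frac{4ab}{\lambda_i}\Big[\ip{\chi(v)}{\lambda_i^{-1}M\chi(u)}+3\Psi(u)-3\Psi(v)\Big].
\]
Use this expression on the whole space. It is convex-concave by \eqref{cut}. The gradient of the bracket in $(u,v)$ is bounded and Lipschitz with absolute constants. So the diagonal constants of the $i$-th term are at most $Ca(\lambda_i/b)^\nu$ and $Cb(\lambda_i/a)^\nu$. These bounds are summable in $i$. \qed
\end{proof}

Let $\mathcal K=\{x\in\mathbb R^{2N}:1\ge x_1\ge\dots\ge x_{2N}\ge0\}$, and let $\mathbf 1_k$ be the indicator vector of the first $k$ coordinates. In the rest of this section, $C'$ denotes constants that may depend on $\nu,N,r$ but not on $\delta$.

\begin{lemma}\label{chain}
Let $r\ge1$, let $W$ be given by \eqref{W}, and let $N\ge W$. For every sufficiently small $\delta>0$ there is a convex-concave function $\phi$ on $\mathbb R^{2N}\times\mathbb R^{2N}$ with bounded Lipschitz gradient and the following properties.
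\begin{enumerate}
\item[(a)] Its diagonal constants are at most $Cr^{1/2}W^{-\frac{1+\nu}2}$ and $Cr^{-\nu/2}W^{-\frac{1+\nu}2}$.
\item[(b)] For $x,y\in\mathcal K$, we have $\phi(\mathbf 1_{2N},y)\le C'\delta$ and $\phi(x,\mathbf 1_N)\ge1-x_N-C'\delta$.
\item[(c)] For each $k$, there is a function of $x_1,\dots,x_k,y_1,\dots,y_k$ alone that coincides with $\phi$ near every $(x,y)\in\mathcal K\times\mathcal K$ with $x_k,y_k\le\delta/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} The last $N$ coordinates of $y$ are not used. In the formulas we put $y_i=0$ for $i>N$, $y_i=1$ for $i\le0$, and $x_0=1$. For $1\le j\le2N$ define
\[
\xi_j=x_{j-1}-x_j,\qquad z_j=\delta+\frac1W\sum_{i=1}^Wy_{j-i},\qquad e_j=z_j-y_j .
\]
Let $\mathcal U$ be the set of points within $\ell_\infty$-distance $\delta/4$ of $\mathcal K\times\mathcal K$.

Up to an affine function of $x$, the product $\ip z\xi$ equals $\ip y{Mx}$, where $(Mx)_i=(x_i-x_{i+W})/W$ for $i\le N$ and $(Mx)_i=0$ otherwise. We have $\|M\|\le2/W$. For $x,y\in\mathcal K$, the vectors $Mx$ and $M^\top y$ have $\ell_\infty$-norm at most $1/W$ and $\ell_1$-norm at most $2$. So their Euclidean norms are at most $\sqrt{2/W}$.

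Apply Lemma~\ref{bil} with $\lambda=2/W$, $b=2/\sqrt W$ and $a=2\sqrt{r/W}$, and add back the affine part. This gives a convex-concave function $\phi_1$ that satisfies (a) and equals $\ip z\xi$ on $\mathcal U$.

Next put $T=Wr^{\nu/2}$, $R=2\sqrt W$ and $E_\delta(s)=\frac1{2T}\sum_j(|s_j|-\delta)_+^2$. Let
\begin{align*}
P_0&=\{p\in\mathbb R^{2N}_+:\ p_j-p_{j+1}\le2/W\text{ for }j<2N\},\\
P&=\{p\in P_0:\ \|p\|_\infty\le2,\ \|p\|_1\le2W\},
\end{align*}
and define
\begin{equation}\label{phi2}
\phi_2(x,y)=\max_{p\in P}\Big\{-\ip p\xi-\delta\|z-p\|_1-E_\delta\big(R\chi(e/R)-p\big)-\frac{4R^2}T\Psi(e/R)\Big\}.
\end{equation}
Since $\|p\|\le R$ on $P$, the argument of $E_\delta$ has norm at most $4R$. On that ball, $E_\delta$ is a supremum of affine functions with slopes of norm at most $4R/T$. By \eqref{cut}, the expression in braces is jointly concave in $(p,y)$. It is affine in $x$. Hence $\phi_2$ is convex-concave.

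Let $\phi$ be the convolution of $\phi_1+\phi_2$ with a fixed smooth probability density, rescaled to have support in the $\ell_\infty$-ball of radius $\delta/8$. Convolution preserves convexity-concavity and H\"older constants.

\emph{Step 2: property (a).} Let $\phi_2^\circ$ be given by \eqref{phi2} without the $\ell_1$ term and with $E_0$ in place of $E_\delta$. Its maximizer $p$ is the projection of $R\chi(e/R)-T\xi$ onto $P$. We have $\nabla_x\phi_2^\circ=(p_j-p_{j+1})_j$, where $p_{2N+1}=0$. For every $p\in P$,
\[
\sum_{j\le2N}(p_j-p_{j+1})^2=\sum_{j<2N}2p_j(p_j-p_{j+1})-p_1^2+2p_{2N}^2\le\frac4W\|p\|_1+8\le16 .
\]
So $\nabla_x\phi_2^\circ$ is bounded by $4$ and is $4T$-Lipschitz in $x$. The gradient with respect to $e$ is
\[
-\frac1T\,\chi'(e/R)^\top\big(R\chi(e/R)-p\big)-\frac{4R}T\nabla\Psi(e/R).
\]
It is bounded by $CR/T$ and is $(C/T)$-Lipschitz in $e$, and $e$ is a $2$-Lipschitz affine function of $y$. Thus the diagonal constants of $\phi_2^\circ$ are at most $CT^\nu$ and $CW^{(1-\nu)/2}/T$. Since $W^{1+3\nu}\le16r^{1-\nu^2}$, these satisfy (a). The full gradient of $\phi_2^\circ$ is bounded and Lipschitz.

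We claim that $\phi_2-\phi_2^\circ$ is $C'\delta$-Lipschitz. The two maximized expressions differ by a $C'\delta$-Lipschitz function of $(p,y)$. The expression for $\phi_2^\circ$ is $(1/T)$-strongly concave in $p$, so the maximizers are within $C'\delta$ of each other. Its gradient in $(x,y)$ is $C'$-Lipschitz in $p$. The function $\phi_2$ is touched from below by its maximized expression with $p$ frozen at a maximizer. Hence $\|\nabla\phi_2-\nabla\phi_2^\circ\|\le C'\delta$ wherever the Lipschitz function $\phi_2$ is differentiable, which proves the claim.

After convolution, the gradient of $\phi_2-\phi_2^\circ$ is bounded by $C'\delta$ and is $C'$-Lipschitz. Its H\"older constant is at most $C'\delta^{1-\nu}$, which tends to $0$ with $\delta$. This proves (a).

\emph{Step 3: a formula on $\mathcal U$.} For $y\in\mathcal K$, the numbers $e_j-\delta$ lie in $[0,1]$ and sum to at most $W$. Also $e_j-e_{j+1}\le z_j-z_{j+1}\le1/W$. So for small $\delta$, on $\mathcal U$ we have
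\[
\|e\|\le R,\quad z\in P_0,\quad e\in P,\quad \bar e:=e+3T\delta\mathbf 1_{2N}\in P,\quad\xi_j\ge-\delta/2,\quad y_j\ge-\delta/4 .
\]
In particular, $R\chi(e/R)=e$ and $\Psi(e/R)=0$. Hence on $\mathcal U$
\begin{equation}\label{sep}
\phi_1+\phi_2=\max_{p\in P}\sum_j\theta_j(z_j-p_j),\qquad
\theta_j(q)=q\xi_j-\delta|q|-\frac{(|q-y_j|-\delta)_+^2}{2T}.
\end{equation}
Each $\theta_j$ is nondecreasing for $q\le0$, and also for $q\le y_j-3T\delta$. The set $P_0$ is closed under coordinatewise minima. So replacing any $p\in P_0$ by $\min(p,\bar e)\in P$ does not decrease the sum. Therefore $P$ may be replaced by $P_0$ in \eqref{sep}.

\emph{Step 4: properties (b) and (c).} If $x=\mathbf 1_{2N}$, then $\xi=0$ and all $\theta_j\le0$. If $y=\mathbf 1_N$, the choice $p=e$ in \eqref{sep} gives $1-x_N-N\delta$. Convolution changes values by at most $C'\delta$. This proves (b).

Now take a point within $\ell_\infty$-distance $\delta/4$ of a point described in (c). For $j>k$ we have $|\xi_j|,|y_j|\le\delta$, so $\theta_j\le\theta_j(0)=0$. Hence \eqref{sep} is at most the maximum of $\sum_{j\le k}\theta_j(z_j-p_j)$ over the vectors $(p_1,\dots,p_k)$ that satisfy the constraints of $P_0$.

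This truncated problem has a maximizer with $p_j\le z_j$, because we may replace $p$ by $\min(p,z)$. Extend that maximizer by $p_j=z_j$ for $j>k$. The result lies in $P_0$, since $p_k-z_{k+1}\le z_k-z_{k+1}$. So \eqref{sep} equals the truncated maximum, which depends only on the first $k$ coordinates of $x$ and $y$. The convolution has radius $\delta/8$, so (c) follows. \qed
\end{proof}

\begin{theorem}\label{thL}
Let $\kappa_x\ge\kappa_y\ge1$, $\kappa_x\ge C$, $L_{xy}\ge L_*$ and $R_0^2\ge16\varepsilon$. Take $h=\frac{\mu_x}2\|x\|^2$, $g=\frac{\mu_y}2\|y\|^2$ and $(x^0,y^0)=0$. There are polytopes $Q_x,Q_y$ with the following property. For every randomized method that makes at most
\[
c\,\kappa_y(\kappa_x/\kappa_y)^\beta
\]
queries, all feasible, there is a function $f$ on which the method fails to return an $\varepsilon$-solution with probability at least $9/10$. This $f$ is convex-concave and satisfies \eqref{hold} on the whole space, and $V(x^0,y^0)\le R_0^2$.
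\end{theorem}

\begin{proof}
Let $r=\kappa_x/\kappa_y$ and $N=2W\lfloor c_1\kappa_yr^{\nu/(1+\nu)}\rfloor$, where $c_1>0$ is a small constant. We have $\kappa_yr^{\nu/(1+\nu)}\ge\kappa_x^{\nu/(1+\nu)}$. So for $\kappa_x\ge C$ we get $N\ge2W$ and $N/2\ge c\kappa_yr^\beta$.

The numbers $\kappa_x,\kappa_y$ do not change when we rescale $x$, $y$, or the pair $(F,\varepsilon)$. We therefore work in units where $\mu_x=\mu_y=\mu=1/(6N)$ and $\varepsilon=1/48$.

\emph{The instance.} Take a rooted tree of depth $2N$ in which each inner node has $D=\lceil80N/\delta\rceil$ children. Index the coordinates by the non-root nodes. Let $Q_x=Q_y=Q$ be the convex hull of the indicator vectors of all paths starting at the root, including the empty path. (Such polytopes are familiar from extensive games \cite{vS}.) For $x\in Q$ we have $\|x\|^2\le2N$, and the coordinates at the children of any node sum to at most $1$. In particular, $V(0,0)\le2\mu N=16\varepsilon$.

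Choose a path $v=(v_1,\dots,v_{2N})$ to a leaf uniformly at random. Write $x_v=(x_{v_1},\dots,x_{v_{2N}})$, which lies in $\mathcal K$ for $x\in Q$. Put $f(x,y)=\phi(x_v,y_v)$.

By Lemma~\ref{chain}(a), the condition numbers of $f$ are at most
\[
C\frac NWr^{\frac1{1+\nu}}\le2Cc_1\kappa_x\qquad\text{and}\qquad C\frac NWr^{-\frac\nu{1+\nu}}\le2Cc_1\kappa_y .
\]
So in the original units, its diagonal constants are at most $(2Cc_1)^{(1+\nu)/2}$ times $L_{xx}$ and $L_{yy}$. For small $c_1$, Lemma~\ref{bern} shows that its cross constant is at most $L_*\le L_{xy}$. Thus $f$ satisfies \eqref{hold}.

\emph{The solution.} Let $x'$ and $y'$ be the indicator vectors of the whole path $v$ and of its first $N$ nodes. By Lemma~\ref{chain}(b),
\[
1-x^*_{v_N}-\frac{\mu N}2-C'\delta\le F(x^*,y')\le F(x^*,y^*)\le F(x',y^*)\le\mu N+C'\delta .
\]
Hence $x^*_{v_j}\ge\frac34-2C'\delta$ for all $j\le N$.

\emph{The information.} Fix the random seed of the method. We may assume that it makes exactly $N/2$ queries, and we regard its output as one more query. Let $\mathcal G_k$ be the event that for each $i\le k$, the $i$-th query has $x_{v_i},y_{v_i}\le\delta/4$.

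By Lemma~\ref{chain}(c) and induction, the event $\mathcal G_{k-1}$ is determined by $v_1,\dots,v_{k-1}$. On this event, so are the first $k-1$ answers and the $k$-th query. Given these nodes, $v_k$ is uniform among $D$ children. At most $8/\delta$ of them carry a coordinate of the $k$-th query that exceeds $\delta/4$. So $\Pr(\mathcal G_{k-1}\setminus\mathcal G_k)\le1/(10N)$, and $\Pr(\mathcal G_{N/2+1})\ge9/10$.

On $\mathcal G_{N/2+1}$ the output has $x_{v_j}\le\delta/4$ for all $j>N/2$. For small $\delta$, its error is
\[
V\ge\frac\mu2\cdot\frac N2\Big(\frac34-C'\delta\Big)^2=\frac1{24}\Big(\frac34-C'\delta\Big)^2>\frac1{48}=\varepsilon .
\]
Averaging over the seed gives a fixed path on which the failure probability is at least $9/10$. \qed
\end{proof}

\begin{remark}
The functions in Theorem~\ref{thL} also belong to the larger class of \cite{src}, where the assumptions are made only on $Q_x\times Q_y$. So the lower bound holds for that class too.
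\end{remark}

\section{A Faster Method beyond the Feasible Set}\label{s4}

To obtain the separation, we need a method that beats Theorem~\ref{thL}. A small move from $y$ to $y+\Delta$ can be imitated by a mixture: keep weight $1-w$ at $y$ and put a small weight $w$ at the distant point $y+\Delta/w$. Most of the function minimized in $x$ then stays the same, so its accelerated steps continue undisturbed. We apply this idea recursively.

Consider a normalized problem. Put $\Lambda=\lceil16^{1/(1-\nu)}\rceil$, and now let $d\ge0$ be the least integer with $\Lambda^d\ge r^\gamma$. Define
\[
N_j=\lceil B\rceil\Lambda^j\ \ (j\le d),\quad N_{d+1}=N_d,\qquad w_j=\Lambda^{-j}\ \ (j\le d+1),\quad w_{d+2}=0 .
\]
Track $j\in\{0,\dots,d+1\}$ has weight $2^{-j}$, $N_j$ equal blocks, and $m_j=\lceil2^{-j}Br^\gamma/N_j\rceil$ cells per block. In particular, $m_{d+1}=1$. The blocks of track $j+1$ inside a block $I$ of track $j$ are its \emph{children}.

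Each block $I$ carries a point $y_I\in Q_y$ and a possibly infeasible point $Y_I$. For a block of track $j\le d$ put
\[
\Gamma_I(y;v)=|I|\big(\ip v{y-y_I}-g(y)\big)-2^{-j-1}\|y-y_I\|^2,\qquad y\in Q_y .
\]

\begin{algorithm}[ht]
\caption{Method with unrestricted queries for a normalized problem.}\label{algU}
\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{algX} with $\varphi_I=(w_j-w_{j+1})f(\cdot,Y_I)$ on track $j$. At any one time, first close the blocks that end, and then open new blocks in the order of increasing $j$.
\STATE On closing a block $I$ of track $j\le d$, set $v_I=\nabla_yf(x_I,Y_I)$ and $y_I^+=\argmax\Gamma_I(\cdot;v_I)$.
\STATE The first block of track $0$ has $y_I=y^0$. On tracks $1,\dots,d$, a first child takes the point $y_I$ of its parent. Every other block of a track $j\le d$ takes the point $y^+$ of the previous block of that track.
\STATE A block $J$ of track $d+1$ with parent $I$ has $y_J=\argmax\Gamma_I(\cdot;\hat v_I)$, where $\hat v_I=\nabla_yf(x_J^-,Y_I)$.
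\STATE On track $0$, $Y_I=y_I$. A child $J$ of a block $I$ of track $j$ has $Y_J=Y_I+(y_J-y_I)/w_{j+1}$.
\ENSURE $\bar x$, and the mean $\bar y$ of the points $y_J$ on track $d+1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thU}
Under the assumptions of Theorem~\ref{thF}, restarts of Algorithm~\ref{algU} find an $\varepsilon$-solution of \eqref{prob} with
\[
O\big(\kappa_y(\kappa_x/\kappa_y)^\gamma+\log(R_0^2/\varepsilon)\big)
\]
queries, whose $y$-components may lie outside $Q_y$.
\end{theorem}

\begin{proof}
Algorithm~\ref{algU} makes $O(\sum_jN_jm_j)=O(Br^\gamma)$ queries. By Lemma~\ref{restart}, it remains to prove \eqref{goal}.

\emph{Step 1: the variable $x$.} We have $L_{xx}^2B^{2\nu}=(Br^\gamma)^{1+3\nu}$ and $\Lambda^{1-\nu}\ge16$. So the sum of $\eta_I$ over track $j$ is at most
\[
\Big(\frac{4^jw_j^2L_{xx}^2N_j^{2\nu}}{(N_jm_j)^{1+3\nu}}\Big)^{\frac1{1-\nu}}\le C\big(64^j\Lambda^{-2j(1-\nu)}\big)^{\frac1{1-\nu}}\le C4^{-j}.
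\]
At each time, the weights $w_j-w_{j+1}$ sum to $1$. Summation by parts shows that the corresponding mean of the current points $Y_I$ is the current point $y_J$ of track $d+1$. By concavity, $\sum_I|I|\varphi_I(x)\le f(x,\bar y)$.

Let $S=2^{-d-3}\sum_J\|x_J-x_J^-\|^2$, where the sum is over track $d+1$. Lemma~\ref{lemX} gives
\begin{equation}\label{Ux}
\sum_I|I|\varphi_I(x_I)+h(\bar x)+S\le f(x,\bar y)+h(x)+\|x-x^0\|^2+C .
\end{equation}

\emph{Step 2: the variable $y$.} For a block $I$ of track $j$ put
\[
f_I(x,y)=w_jf\big(x,Y_I+(y-y_I)/w_j\big)-g(y).
\]
On track $0$ this is $f-g$. All children $J$ of $I$ have the same function $f_J$, obtained from this formula by replacing $w_j$ with $w_{j+1}$. By \eqref{desc} and \eqref{young}, for $j\le d$ and all $y\in Q_y$,
\begin{equation}\label{child}
|I|f_J(x_I,y)-2^{-j-2}\|y-y_I\|^2\ge|I|w_{j+1}f(x_I,Y_I)+\Gamma_I(y;v_I)-e_j,
\end{equation}
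where $e_j=C\big(4^j|I|^2L_{yy}^2w_{j+1}^{-2\nu}\big)^{1/(1-\nu)}$. Note that
\[
N_je_j\le C\big(4^j\Lambda^{-j(1-\nu)}\big)^{\frac1{1-\nu}}\le C4^{-j}.
\]

On track $d+1$ put $\Pi_J=|J|(\varphi_J(x_J)-g(y_J))=|J|f_J(x_J,y_J)$. On the other tracks put $\Pi_I=|I|\varphi_I(x_I)+\sum_J\Pi_J$, summing over the children. Put $E_I=e_d+2^{d-1}|I|^2\|v_I-\hat v_I\|^2$ on track $d$, and $E_I=e_j+\sum_JE_J$ on a track $j<d$. We prove for $j=d,d-1,\dots,0$ that
\begin{gather}
\Pi_I+E_I\ge|I|w_jf(x_I,Y_I)+\Gamma_I(y_I^+;v_I),\label{ind1}\\
|I|f_I(x_I,y)\le\Pi_I+E_I+2^{-j-1}\big(\|y-y_I\|^2-\|y-y_I^+\|^2\big)\quad\forall y\in Q_y.\label{ind2}
\end{gather}

First, \eqref{ind1} implies \eqref{ind2}. Indeed, strong concavity gives $\Gamma_I(y_I^+;v_I)\ge\Gamma_I(y;v_I)+2^{-j-1}\|y-y_I^+\|^2$, and concavity of $f$ gives $f_I(x_I,y)\le w_jf(x_I,Y_I)+\ip{v_I}{y-y_I}-g(y)$.

Let $j=d$. The only child $J$ has $x_J=x_I$. Strong concavity of $\Gamma_I(\cdot;\hat v_I)$ gives
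\begin{align*}
\Gamma_I(y_I^+;v_I)-\Gamma_I(y_J;v_I)&\le|I|\ip{v_I-\hat v_I}{y_I^+-y_J}-2^{-d-1}\|y_I^+-y_J\|^2\\
&\le2^{d-1}|I|^2\|v_I-\hat v_I\|^2 .
\end{align*}
So \eqref{child} at $y=y_J$ yields \eqref{ind1}.

Let $j<d$. Sum \eqref{ind2} over the children and use convexity in $x$:
\[
|I|f_J(x_I,y)\le\sum_J(\Pi_J+E_J)+2^{-j-2}\|y-y_I\|^2 .
\]
Now \eqref{child} at $y=y_I^+$ yields \eqref{ind1}. This completes the induction.

\emph{Step 3: summation.} On track $d$, Lemma~\ref{bern} gives $\|v_I-\hat v_I\|^2\le CB^{1+\nu}r^\nu\|x_J-x_J^-\|^{2\nu}$. By the second inequality in \eqref{young}, the sum over this track satisfies
\[
\sum_I2^{d-1}|I|^2\|v_I-\hat v_I\|^2\le S+C\big(4^dr^\nu\Lambda^{-d(1+\nu)}\big)^{\frac1{1-\nu}}\le S+C .
\]
The last step uses $r\le\Lambda^{2d}$, which holds because $\gamma\ge\frac12$. Summing \eqref{ind2} over track $0$ therefore gives
\[
f(\bar x,y)-g(y)+g(\bar y)\le\sum_I|I|\varphi_I(x_I)+S+\frac12\|y-y^0\|^2+C,
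\]
where the sum is over all tracks. Together with \eqref{Ux}, this is \eqref{goal}. \qed
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thL}, let $R_0^2=16\varepsilon$. On the polytopes of that theorem, the optimal worst-case number of feasible queries exceeds the optimal number of unrestricted queries by a factor of at least
\[
c\,(\kappa_x/\kappa_y)^{\frac{\nu^2(1-\nu)}{(1+\nu)(1+3\nu)}} .
\]
\end{corollary}

\begin{remark}
Let $\nu=\frac12$, $L_{xx}=L_{xy}=L_{yy}=\mu_y=R_0=1$ and $\mu_x=\varepsilon$. These values arise when a convex--strongly concave problem is regularized. As $\varepsilon\to0$, the estimate \eqref{old} is $O(\varepsilon^{-4/3}\log\frac1\varepsilon)$. The optimal number of feasible queries is of order $\varepsilon^{-29/30}$, while $O(\varepsilon^{-28/30})$ unrestricted queries suffice.
\end{remark}

\section*{Conclusion}

We considered Euclidean saddle point problems whose coupling is convex-concave and $\nu$-H\"older smooth on the whole space, with $0<\nu<1$. For $\kappa_x\ge\kappa_y\ge1$ and $L_{xy}\ge L_*$, methods with feasible queries can replace the sum $\kappa_x+\kappa_{xy}+\kappa_y$ of \cite{src} by $\kappa_y(\kappa_x/\kappa_y)^\beta$. In high dimension they can do no better. Methods that leave the feasible set attain the smaller exponent $\gamma$.

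Several questions remain open. Unlike the methods of \cite{src}, ours need the smoothness constants as input, and our upper bounds do not cover functions given only on $Q_x\times Q_y$. We have not determined the complexity for $L_{xy}$ much smaller than $L_*$. Finally, the hard polytopes have at least exponential dimension, and we do not know whether the separation occurs in polynomial dimension or on simpler sets.

\end{document}
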